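# Diminishing Returns in Monte Carlo Averaging: Bernstein Functions and the Andrieu–Vihola Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study how pseudo-marginal samplers and importance weighted bounds improve with the number $N$ of averaged likelihood estimates. Andrieu and Vihola conjectured that the acceptance rate and the Dirichlet form of a pseudo-marginal chain are concave in $N$, and that its asymptotic variance is convex. We show that all three statements fail for the Metropolis acceptance rule, over arbitrarily long ranges of $N$. We then prove that all three hold for Barker's rule and for every complete Bernstein acceptance function, with an arbitrary target, an arbitrary proposal and exchangeable weights. For independent weights, we prove that the differences of the acceptance rate always alternate in sign if and only if the acceptance function is complete Bernstein. Finally, we give the corresponding characterization of Monte Carlo objectives. In particular, the gap of the importance weighted bound is completely monotone in $N$ whenever the ordinary evidence lower bound is finite.

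## 1 Introduction

Averages of nonnegative unbiased likelihood estimates are a basic tool for learning latent variable models. The pseudo-marginal method (Andrieu and Roberts, 2009) puts an average of $N$ estimates into the acceptance ratio of a Markov chain. The importance weighted autoencoder (IWAE) of Burda et al. (2016) maximizes the expected logarithm of such an average. In both cases the user has to choose $N$.

It is known that an additional sample never hurts. Burda et al. (2016) showed that the IWAE bound is nondecreasing in $N$, and Mattei and Frellsen (2022) treated exchangeable weights through the convex order. Andrieu and Vihola (2016) used the same order to show that averaging improves the acceptance rate, the Dirichlet form and the asymptotic variance of a pseudo-marginal chain.

To balance accuracy against cost, one also needs to know whether each sample helps less than the previous one. Andrieu and Vihola (2016, Remark 15 of the arXiv version) conjectured that it does. That is, their first two criteria should be concave in $N$ and the third convex. Bornn et al. (2017) and Sherlock et al. (2017) later bounded the total gain from averaging, but these bounds do not determine the sign of a second difference. The tuning theory of Doucet et al. (2015) assumes log-normal noise, and the expansions of the IWAE bound by Nowozin (2018) and Domke and Sheldon (2018) concern large $N$ under moment conditions. The closest result is due to Laitinen and Vihola (2025), who proved convexity of the asymptotic variance for iterated sampling importance resampling. The kernels of that algorithm share one invariant law. In contrast, the invariant law of a pseudo-marginal chain changes with $N$. To our knowledge, neither the conjecture nor the concavity of the IWAE bound has been settled.

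In this paper we show that the answer depends on the function applied to the average. For the Metropolis function $\min(1,t)$, for which the conjecture was stated, a two-state example refutes all three assertions. For the function $t/(1+t)$ of Barker (1965), and for every complete Bernstein acceptance function, all three assertions are true. The main difficulty is the asymptotic variance. We handle it by turning any test function for $N$ samples into test functions for $N-1$ and $N+1$ samples, without increasing the average Dirichlet energy.

For independent weights we also determine when returns diminish to every order. Among continuous nondecreasing functions, the operator monotone ones are exactly those whose Jensen gap is always completely monotone in $N$. The logarithm belongs to this class, and Barker's rule is its largest acceptance function.

Section 2 treats Monte Carlo objectives, and Section 3 treats pseudo-marginal algorithms. Section 4 concludes. The longer proofs are given in the appendices.

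## 2 Monte Carlo Objectives via Bernstein Functions

Let $X_1,X_2,\ldots$ be nonnegative weights with common mean $m\in(0,\infty)$, and let $W_N=(X_1+\cdots+X_N)/N$. We call the weights *independent* if they are i.i.d. We also allow a finite or infinite *exchangeable* sequence, in which case $N$ ranges over the available sample sizes. For a function $\Phi$ on $(0,\infty)$, with $\Phi(0)=\Phi(0+)$, the Monte Carlo objective is
$$
L_N=\mathbb E\,\Phi(W_N).
$$
If $\Phi$ is concave, then $L_1\le L_N\le\Phi(m)$.

We recall some classical facts (Widder, 1941; Bhatia, 1997, Chapter V; Schilling et al., 2012). A smooth function $T$ on $(0,\infty)$ is *completely monotone* if $(-1)^kT^{(k)}\ge0$ for all $k\ge 0$. These functions are the Laplace transforms of positive measures on $[0,\infty)$, and they are closed under finite pointwise limits. A *Bernstein function* has the Lévy–Khintchine form
$$
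\Phi(x)=\gamma+\beta x+\int_{(0,\infty)}(1-e^{-ux})\,\nu(du),\qquad \gamma,\beta\ge0,\quad \nu\ge 0 .
$$
It is *complete* if $\nu$ has a completely monotone density. Equivalently,
$$
\Phi(x)=\gamma+\beta x+\int_{(0,\infty)}\frac{x}{x+s}\,\sigma(ds) \tag{1}
$$
for a positive measure $\sigma$. A function on $(0,\infty)$ is *operator monotone* if it preserves the order of positive definite matrices of every size. By Loewner's theorem, this holds if and only if $\Phi'(x)=\beta+\int_{[0,\infty)}(x+s)^{-2}\rho(ds)$ with $\beta\ge0$ and $\rho\ge0$. The nonnegative operator monotone functions are the complete Bernstein functions.

### 2.1 Bernstein Sequences

Write $\Delta a_N=a_{N+1}-a_N$. We call $(a_N)_{N\ge1}$ a *Bernstein sequence* if
$$
(-1)^{k-1}\Delta^ka_N\ge0\qquad\text{for all }k,N\ge1 .
$$
The case $k=1$ is monotonicity and the case $k=2$ is concavity. By Hausdorff's moment theorem, a sequence with a finite limit $a$ is Bernstein if and only if $a-a_N=\int_{[0,1]}t^{N-1}\mu(dt)$ for a finite positive measure $\mu$. The gap $a-a_N$ is then called completely monotone.

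**Theorem 1.** *Suppose that $L_1>-\infty$ and that, for a positive measure $\rho$,*
$$
-\Phi''(x)=2\int_{[0,\infty)}(x+s)^{-3}\rho(ds),\qquad x>0. \tag{2}
$$

*(a) If the weights are independent, there is a finite positive measure $\mu$ on $(0,1)$ such that*
$$
\Phi(m)-L_N=\int t^{N-1}\mu(dt),\qquad N\ge1. \tag{3}
$$
*In particular, $(L_N)$ is a Bernstein sequence.*

*(b) If the weights are exchangeable, then $L_N$ is concave in $N$.*

Every operator monotone function satisfies (2). Among nondecreasing objectives there are no other examples of the behavior in (a).

**Theorem 2.** *Let $\Phi$ be continuous and nondecreasing on $(0,\infty)$. Then $(L_N)$ is a Bernstein sequence for all independent weights taking two positive values if and only if $\Phi$ is operator monotone.*

**Remark 1.** For independent weights, concavity alone holds for every Bernstein function. The function $\psi(v)=-\log\mathbb Ee^{-vX_1}$ is concave, so its perspective $N\psi(u/N)$ is concave in $N$. Hence so is
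$$
L_N=\gamma+\beta m+\int\big(1-e^{-N\psi(u/N)}\big)\nu(du).
$$
Thus $1-e^{-x}$ always gives a concave sequence, although by Theorem 2 it does not always give a Bernstein sequence. For Bernoulli weights $L_N$ is a Bernstein polynomial, and second differences of these were studied by Aramă and Ripianu (1961).

### 2.2 Examples

Table 1 lists several functions that satisfy (2).

**Table 1.** Objectives and their representing measures.

| Use | $\Phi(x)$ | $\rho(ds)$ |
|---|---|---|
| IWAE bound | $\log x$ | $ds$ |
| Fractional likelihood | $x^\eta$, $0<\eta<1$ | $\pi^{-1}\sin(\pi \eta)\,s^\eta\,ds$ |
| Barker's rule | $x/(1+x)$ | $\delta_1$ |
| Entropy and contrastive bounds | $-x\log x$ | $s\,ds$ |

For the IWAE bound, $X_i$ is the ratio of the joint density to the proposal density at the $i$th latent sample. Then $m$ is the marginal likelihood and $L_1$ is the evidence lower bound. In this case (3) has a simple explicit form.

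**Corollary 3.** *Let the weights be independent and nonconstant, with $\mathbb E\log X_1>-\infty$. Let $L_N=\mathbb E\log W_N$ and $\psi(v)=-\log\mathbb Ee^{-vX_1}$. Then*
$$
\log m-L_N=\int_0^\infty e^{-N\psi(v)}\Big(\frac1v-\frac{\psi'(v)}{\psi(v)}\Big)dv, \tag{4}
$$
*and $(-1)^{k-1}\Delta^kL_N>0$ for all $k,N\ge1$. Moreover, Aitken's extrapolation of the bound is still a lower bound:*
$$
L_{N+2}+\frac{(\Delta L_{N+1})^2}{\Delta L_N-\Delta L_{N+1}}\le\log m .
$$

The last row of Table 1 covers the InfoNCE bound $I_N$ with the optimal critic (van den Oord et al., 2018; Poole et al., 2019). Let $(U,V)$ have finite mutual information $I$, and let $w$ be the density of its law with respect to the product of the marginals. Draw $U,V_1,V_2,\ldots$ independently from the marginals and set $X_i=w(U,V_i)$. Then
$$
I_N=\mathbb E[X_1\log(X_1/W_N)]=I-\mathbb E[W_N\log W_N].
$$
Theorem 1, applied conditionally on $U$, shows that $(I_N)$ is a Bernstein sequence.

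## 3 Pseudo-Marginal Algorithms Based on Bernstein Acceptance Functions

Let $\pi$ be a target distribution and $q$ a proposal kernel. Let $r(\theta,\theta')$ be the Hastings ratio, set to zero outside the symmetric set on which $\pi(d\theta)q(\theta,d\theta')$ and its transpose are equivalent (Tierney, 1998). At each $\theta$ we have nonnegative exchangeable weights of mean one, whose law depends measurably on $\theta$. They are the likelihood estimates divided by the true likelihood.

An *acceptance function* is a continuous $\Phi:[0,\infty)\to[0,1]$ with $\Phi(t)=t\Phi(1/t)$ for $t>0$. Necessarily $\Phi(t)\le\min(1,t)$. From the state $(\theta,w)$, the pseudo-marginal chain proposes $\theta'\sim q(\theta,\cdot)$ and draws a fresh average $W_N'$ at $\theta'$. It moves to $(\theta',W_N')$ with probability $\Phi(rW_N'/w)$. This chain is reversible with respect to
$$
\pi_N(d\theta,dw)=\pi(d\theta)\,w\,\mathbb P_\theta(W_N\in dw).
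$$

Let $W_N$ and $W_N'$ be independent averages at $\theta$ and $\theta'$. The conditional acceptance rate and the Dirichlet form are
$$
\alpha_N(\theta,\theta')=\mathbb E\big[W_N\Phi(rW_N'/W_N)\big],
$$
$$
\mathcal E_N(\varphi)=\frac12\int\pi(d\theta)q(\theta,d\theta')\,
\mathbb E\Big[W_N\Phi(rW_N'/W_N)\big(\varphi(\theta,W_N)-\varphi(\theta',W_N')\big)^2\Big],
$$
where the integrands are zero when $W_N=0$.

Fix a nonzero $f\in L^2(\pi)$ with mean zero. Let $v_N\in[0,\infty]$ be the asymptotic variance of the ergodic averages of $f(\theta)$ along the stationary chain. We use the standard variational formula for reversible chains (see Andrieu and Vihola, 2016, Section 4),
$$
v_N+\|f\|^2=2\sup_{\varphi\in L^2(\pi_N)}\big\{2\langle f,\varphi\rangle_{\pi_N}-\mathcal E_N(\varphi)\big\}.
$$
By homogeneity and the density of bounded functions, it can be written as
$$
\frac{2}{v_N+\|f\|^2}=\kappa_N\triangleq\inf\big\{\mathcal E_N(\varphi):\ \varphi\text{ bounded},\ \langle f,\varphi\rangle_{\pi_N}=1\big\}. \tag{5}
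$$

The conjecture of Andrieu and Vihola is that, for $\Phi(t)=\min(1,t)$, the sequences $\alpha_N(\theta,\theta')$ and $\mathcal E_N(f)$ are concave and the sequence $v_N$ is convex.

### 3.1 The Metropolis Rule

Let $\pi$ be uniform on $\{0,1\}$, let $q$ always propose the other state, and let $f(\theta)=2\theta-1$. At $\theta=0$ the weights equal one. At $\theta=1$ they are independent, equal to an integer $M\ge2$ with probability $1/M$ and to zero otherwise. Weights of this type occur in approximate Bayesian computation.

**Proposition 4.** *Let $\Phi(t)=\min(1,t)$ in this example. Then $\mathcal E_N(f)=2\alpha_N$, where $\alpha_N=\alpha_N(0,1)=\alpha_N(1,0)$.*

*(a) If $M=2$, then*
$$
(\alpha_4,\alpha_5,\alpha_6)=\Big(\frac{13}{16},\frac{13}{16},\frac{27}{32}\Big),\qquad
(v_4,v_5,v_6)=\Big(\frac5{16},\frac{23}{80},\frac{23}{96}\Big).
$$
*Hence $\alpha_4+\alpha_6>2\alpha_5$ and $v_4+v_6<2v_5$.*

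*(b) For all sufficiently large $M$, the sequence $\alpha_N$ is strictly convex and the sequence $v_N$ is strictly concave on the whole range $2M\le N\le 2.2M$.*

Thus all three parts of the conjecture are false. By (b), returns can increase over arbitrarily many consecutive sample sizes.

### 3.2 Complete Bernstein Rules

We now state our main result. It needs no moment condition beyond the existence of the mean.

**Theorem 5.** *Let the acceptance function be a complete Bernstein function, for example Barker's function $t/(1+t)$. Then the following hold for every target, every proposal and all exchangeable weights.*

*(a) The sequences $\alpha_N(\theta,\theta')$ and $\mathcal E_N(f)$ are concave.*

*(b) The sequence $1/(v_N+\|f\|^2)$ is concave. Consequently $v_N$ is convex:*
$$
2v_N\le v_{N-1}+v_{N+1},\qquad N\ge2 .
$$

For independent weights, part (a) extends to all orders, and this property identifies the class.

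**Theorem 6.** *Let $\Phi$ be an acceptance function.*

*(a) The acceptance rate $\alpha_N$ is a Bernstein sequence for all $r>0$ and all independent weights if and only if $\Phi$ is a complete Bernstein function. In that case $\mathcal E_N(f)$ is also a Bernstein sequence for independent weights.*

*(b) Every such $\Phi$ satisfies $\Phi(t)\le t/(1+t)$. Hence Barker's rule has the smallest asymptotic variance in this class.*

**Remark 2.** The price of Barker's rule is bounded. Since $\frac12\min(1,t)\le t/(1+t)\le\min(1,t)$, formula (5) shows that replacing the Metropolis rule by Barker's rule multiplies $v_N+\|f\|^2$ by a factor between one and two (Łatuszyński and Roberts, 2013). By Theorem 5, this quantity for the Metropolis rule is therefore always within a factor two of a convex sequence.

### 3.3 The Choice of the Sample Size

Suppose that one iteration costs $c_0+c_1N$, with $c_0\ge0$ and $c_1>0$. Let $a_N$ be either $\mathcal E_N(f)$, which is half the expected squared jump of $f$, or $1/(v_N+\|f\|^2)$. Define the efficiency $e_N=a_N/(c_0+c_1N)$.

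**Corollary 7.** *Under the assumptions of Theorem 5, the first $N$ with $e_{N+1}\le e_N$ is a global maximizer of the efficiency.*

Indeed, $K\mapsto a_K-e_N(c_0+c_1K)$ is concave, vanishes at $N$ and is nonpositive at $N+1$. It is therefore nonpositive for all $K>N$. For the Metropolis rule this stopping criterion can fail, because $\mathcal E_N(f)$ can stall and then rise again, as in Proposition 4(a).

## 4 Conclusion

In this paper we have disproved the Andrieu–Vihola conjecture for the Metropolis rule and proved it for all complete Bernstein rules, including Barker's. We have also characterized the nondecreasing objectives and the acceptance functions whose returns diminish to every order. The IWAE bound is one of these objectives.

Our results concern averages with a fixed proposal, and they do not cover the number of particles in a particle filter. We have not determined which acceptance functions give concavity alone, and we make no claim about higher differences of the asymptotic variance.

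## Appendix A. Several Lemmas on Averages

The first lemma concerns independent variables. It starts from the Laplace representation of a reciprocal, a familiar device for negative moments (Cressie et al., 1981). We use the convention $0/0=0$.

**Lemma 8.** *Let $(A,C)$ satisfy $C\ge0$, $0<\mathbb EC<\infty$, $A=0$ on $\{C=0\}$, and $\mathbb E[A^2/C]<\infty$. Let $(\bar A_N,\bar C_N)$ be the average of $N$ independent copies. Then there is a finite positive measure $\mu$ on $(0,1)$ such that*
$$
\mathbb E\frac{\bar A_N^2}{\bar C_N}=\frac{(\mathbb EA)^2}{\mathbb EC}+\int t^{N-1}\mu(dt),\qquad N\ge1 .
$$

**Proof.** For $v>0$ put
$$
\ell(v)=\mathbb Ee^{-vC},\qquad a_j(v)=\mathbb E[A^je^{-vC}]\ \ (j=1,2),\qquad c(v)=\mathbb E[Ce^{-vC}]=-\ell'(v).
$$
These are finite, with $c>0$ and $0<\ell<1$. We write $1/(N\bar C_N)=\int_0^\infty e^{-vN\bar C_N}dv$ and expand $\bar A_N^2$. Independence gives
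$$
\mathbb E\frac{\bar A_N^2}{\bar C_N}=\int_0^\infty\big[a_2\ell^{N-1}+(N-1)a_1^2\ell^{N-2}\big]dv. \tag{6}
$$
Define
$$
h=\frac{a_1^2}{c},\qquad k(v)=\mathbb E\Big[\Big(A-\frac{a_1(v)}{c(v)}C\Big)^2e^{-vC}\Big]\ge0 .
$$
Differentiation gives $h'=k-a_2$. Hence the integrand in (6) equals $k\ell^{N-1}-(h\ell^{N-1})'$.

We have $h(0+)=(\mathbb EA)^2/\mathbb EC$. By the Cauchy–Schwarz inequality, $h(v)\le\mathbb E[(A^2/C)e^{-vC}]$, which tends to zero as $v\to\infty$. So (6) equals $h(0+)+\int_0^\infty k\ell^{N-1}dv$. Let $\mu$ be the image of $k(v)\,dv$ under $\ell$. It is finite by the case $N=1$. ∎

The next three lemmas are deterministic. Fix $n\ge3$ and nonzero vectors $x,y\in[0,\infty)^n$. Let $a$ be the average of the entries of $x$. Let $a_i$ be the average with entry $i$ removed, and $a_{ij}$ the average with entries $i\ne j$ removed. Define $b$, $b_k$ and $b_{kl}$ from $y$ in the same way. Then
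$$
p_i=\frac{a_i}{na},\qquad p_k'=\frac{b_k}{nb}
$$
are probability vectors, and they do not change when $x$ or $y$ is rescaled.

Let $(I,J)$ and $(K,L)$ be independent uniform ordered pairs of distinct indices, and let $\mathsf E$ denote the average over them. Note that $\mathsf E[a_{IJ}\mid I]=a_I$ and $\mathsf Ea_I=a$.

**Lemma 9.** *For $v\in\mathbb R^n$, $s\in\mathbb R$ and $\bar v=\sum_ip_iv_i$,*
$$
as^2+\mathsf E\big[a_{IJ}(v_I+v_J-s)^2\big]\le2\,\mathsf E[a_Iv_I^2]+2a(\bar v-s)^2 .
$$

**Proof.** Put $d_i=v_i-\bar v$. We have
$$
s^2+(v_I+v_J-s)^2=v_I^2+v_J^2+2(v_I-s)(v_J-s),
$$
$$
\mathsf E[a_{IJ}(v_I-s)(v_J-s)]=\mathsf E[a_{IJ}d_Id_J]+a(\bar v-s)^2 .
$$
It therefore suffices to prove $\mathsf E[a_{IJ}d_Id_J]\le0$. This is an instance of the reverse Cauchy–Schwarz inequality for hyperbolic polynomials (Gårding, 1959). We give a direct proof, using the argument of Bhatia and Davis (2000).

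Normalize $\sum_ix_i=1$ and let $D=\sum_id_i$. Since $p_i=(1-x_i)/(n-1)$, the relation $\sum_ip_id_i=0$ says that $\sum_ix_id_i=D$. Up to a positive factor, $\mathsf E[a_{IJ}d_Id_J]$ equals
$$
\sum_{i\ne j}(1-x_i-x_j)d_id_j=2\sum_ix_id_i^2-D^2-\sum_id_i^2. \tag{7}
$$
Let $d_+$ and $d_-$ be the largest and smallest entries of $d$, taken at distinct indices. From $\sum_ix_i(d_+-d_i)(d_i-d_-)\ge0$ we get
$$
\sum_ix_id_i^2\le(d_++d_-)D-d_+d_- .
$$
Also $\sum_id_i^2\ge d_+^2+d_-^2$. Hence (7) is at most $-(D-d_+-d_-)^2\le0$. ∎

For an $n\times n$ matrix $F$, define
$$
\bar F=\sum_{i,k}p_ip_k'F_{ik},\qquad F^\circ=\tfrac12\big(F_{IK}+F_{IL}+F_{JK}+F_{JL}\big)-\bar F .
$$

**Lemma 10.** *For every matrix $F$,*
$$
a\bar F^2+\mathsf E\big[a_{IJ}(F^\circ)^2\big]\le2\,\mathsf E\big[a_IF_{IK}^2\big]. \tag{8}
$$
*The same inequality holds with $b,b_{KL},b_K$ in place of $a,a_{IJ},a_I$.*

**Proof.** By symmetry we need only prove (8). Let $v_i$ be the unweighted mean of row $i$, and set
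$$
\varepsilon_{ik}=F_{ik}-v_i,\qquad \sigma_i^2=\frac1n\sum_k\varepsilon_{ik}^2,\qquad B=\mathsf E[a_I\sigma_I^2]=a\sum_ip_i\sigma_i^2 .
$$
The right side of (8) is $2\mathsf E[a_Iv_I^2]+2B$.

Given $(I,J)$, put $e_k=(\varepsilon_{Ik}+\varepsilon_{Jk})/2$. Then $F^\circ=(v_I+v_J-\bar F)+(e_K+e_L)$. Since $\sum_ke_k=0$, the second term has conditional mean zero. Its conditional second moment is
$$
\frac{2(n-2)}{n-1}\cdot\frac1n\sum_ke_k^2\le\frac{n-2}{n-1}(\sigma_I^2+\sigma_J^2).
$$
By Lemma 9 with $s=\bar F$, the left side of (8) is thus at most
$$
2\mathsf E[a_Iv_I^2]+2a(\bar F-\bar v)^2+\frac{2(n-2)}{n-1}B .
$$
It remains to show that $a(\bar F-\bar v)^2\le B/(n-1)$.

Each row of $\varepsilon$ sums to zero, so the Cauchy–Schwarz inequality gives $\varepsilon_{ik}^2\le(n-1)(n\sigma_i^2-\varepsilon_{ik}^2)$. This is the inequality $\varepsilon_{ik}^2\le(n-1)\sigma_i^2$ of Samuelson (1968). Normalize $\sum_ky_k=1$, so that $p_k'=(1-y_k)/(n-1)$. Then
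$$
\Big(\sum_kp_k'\varepsilon_{ik}\Big)^2=\frac{\big(\sum_ky_k\varepsilon_{ik}\big)^2}{(n-1)^2}\le\frac{\sigma_i^2}{n-1}.
$$
Since $\bar F-\bar v=\sum_ip_i\sum_kp_k'\varepsilon_{ik}$, Jensen's inequality gives the required bound. ∎

Let $H(a,b)=ab/(a+b)$ for $a,b\ge0$. For vectors $g,h\in\mathbb R^n$, put
$$
\bar g=\sum_ip_ig_i,\quad g^\circ=g_I+g_J-\bar g,\qquad
\bar h=\sum_kp_k'h_k,\quad h^\circ=h_K+h_L-\bar h .
$$
From now on we also allow $x=0$ or $y=0$, in which case we take $p$ or $p'$ uniform. In all cases,
$$
a\bar g=\mathsf E[a_Ig_I]=\mathsf E[a_{IJ}g^\circ]. \tag{9}
$$

**Lemma 11.** *For all $x,y\in[0,\infty)^n$ and $g,h\in\mathbb R^n$,*
$$
H(a,b)(\bar g-\bar h)^2+\mathsf E\big[H(a_{IJ},b_{KL})(g^\circ-h^\circ)^2\big]
\le2\,\mathsf E\big[H(a_I,b_K)(g_I-h_K)^2\big].
$$

**Proof.** All terms vanish if $x=0$ or $y=0$. Otherwise we use the identity
$$
H(c,c')(u-u')^2=\min_z\big\{c(u-z)^2+c'(u'-z)^2\big\},\qquad c,c'\ge0. \tag{10}
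$$
Let $Z_{ik}$ attain this minimum for $(c,c',u,u')=(a_i,b_k,g_i,h_k)$. Apply the first inequality of Lemma 10 to the matrix $g_i-Z_{ik}$, and the second to the matrix $h_k-Z_{ik}$. Their sum is
$$
a(\bar g-\bar Z)^2+b(\bar h-\bar Z)^2+\mathsf E\big[a_{IJ}(g^\circ-Z^\circ)^2+b_{KL}(h^\circ-Z^\circ)^2\big]
\le2\,\mathsf E\big[H(a_I,b_K)(g_I-h_K)^2\big].
$$
Bounding the left side from below by (10) proves the lemma. ∎

Now take $g\equiv1$ and $h\equiv0$. Let $x$ and $y/c$ be independent exchangeable weight vectors of length $n=N+1$, where $c>0$. Taking expectations in Lemma 11 shows that
$$
N\mapsto\mathbb E\,H(W_N,cW_N')\ \text{ is concave.} \tag{11}
$$

## Appendix B. The Proof of Theorem 1 and Corollary 3

By (2) and Taylor's formula, for $x>0$,
$$
\Phi(m)+\Phi'(m)(x-m)-\Phi(x)=\int\Big[\frac1{x+s}-\frac1{m+s}+\frac{x-m}{(m+s)^2}\Big]\rho(ds).
$$
The integrand is nonnegative, and the identity extends to $x=0$ by monotone convergence. Tonelli's theorem gives
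$$
\Phi(m)-L_N=\int\Big[\mathbb E\frac1{W_N+s}-\frac1{m+s}\Big]\rho(ds). \tag{12}
$$
If $\rho(\{0\})>0$, the assumption $L_1>-\infty$ forces $\mathbb E[1/X_1]<\infty$.

For (a), apply Lemma 8 with $A=1$ and $C=X_1+s$, and integrate the resulting measures against $\rho(ds)$. This gives (3). The total mass is $\Phi(m)-L_1<\infty$.

For (b), note that $H(x,s)=s-s^2/(x+s)$. By (11) with $W_N'\equiv1$, the bracket in (12) is convex in $N$ for each $s>0$. The case $s=0$ follows by monotone convergence. This proves Theorem 1.

We turn to the corollary. Frullani's integral and Fubini's theorem give
$$
\log m-L_N=\int_0^\infty\big(e^{-N\psi(v)}-e^{-Nmv}\big)\frac{dv}v .
$$
Since $X_1>0$ almost surely, $\psi$ increases from $0$ to $\infty$. For $\epsilon>0$,
$$
\int_\epsilon^\infty e^{-Nmv}\frac{dv}{v}=\int_{m\epsilon}^\infty e^{-Nt}\frac{dt}t,\qquad
\int_\epsilon^\infty e^{-N\psi}\frac{\psi'}{\psi}\,dv=\int_{\psi(\epsilon)}^\infty e^{-Nt}\frac{dt}t .
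$$
These two quantities differ by at most $\log(m\epsilon/\psi(\epsilon))$, which tends to zero with $\epsilon$. This proves (4), whose integrand is nonnegative by the concavity of $\psi$.

The measure in (3) is nonzero because $L_1<\log m$. Therefore
$$
(-1)^{k-1}\Delta^kL_N=\int t^{N-1}(1-t)^k\mu(dt)>0 .
$$
Finally, the Cauchy–Schwarz inequality gives $(\Delta L_N)^2\le(\log m-L_N)(\Delta L_N-\Delta L_{N+1})$. This rearranges to the last assertion. ∎

## Appendix C. The Proof of Theorem 2

Sufficiency follows from Theorem 1. For necessity, we smooth $\Phi$, continue $L_N$ analytically to small positive $N$, and recover the tail of the Lévy measure in a limit.

**Step 1: reduction.** For weights uniform on two points, the inequality $L_2\ge L_1$ is midpoint concavity. Hence $\Phi$ is concave. Fix $\epsilon>0$, let $\beta\ge0$ be the limiting slope of $\Phi$ at infinity, and put
$$
\Psi(x)=\Phi(\epsilon+x)-\Phi(\epsilon)-\beta x=\int_{(0,\infty)}\min(x,t)\,\omega(dt).
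$$
Here $\omega$ is the finite measure whose tail is the right derivative of $\Psi$.

For $\delta>0$, let $\log Y$ be normal with mean zero and variance $2\delta$, and set $\Psi_\delta(x)=\mathbb E[\Psi(xY)/Y]$. This is a positive mixture of dilations of $\Psi$. Hence $\mathbb E\Psi_\delta(W_N)$ is a Bernstein sequence for all independent weights with values in $\{0,b\}$, for every $b>0$.

By bounded convergence, $\Psi_\delta\to\Psi$ pointwise as $\delta\to0$. Operator monotonicity is preserved by pointwise limits, so it suffices to prove it for $\Psi_\delta$ and then let $\delta\to0$ and $\epsilon\to0$.

**Step 2: a signed Laplace representation.** We have $\Psi_\delta(x)=x\int k(x/t)\,\omega(dt)$, where $k(x)=\mathbb E\min\{1,1/(xY)\}$. The Mellin transform of $k$ is $e^{\delta z^2}/(z(1-z))$ for $0<\operatorname{Re}z<1$. For $\operatorname{Re}u>0$, define
$$
\tau(u)=\frac1{2\pi i}\int_{\operatorname{Re}z=1/2}\frac{u^{z-1}e^{\delta z^2}}{(1-z)\Gamma(1+z)}\,dz .
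$$
On vertical strips, $e^{\delta z^2}$ has Gaussian decay and $1/\Gamma(1+z)$ has at most exponential growth. Also $|u^{z-1}|\le|u|^{\operatorname{Re}z-1}e^{\pi|\operatorname{Im}z|/2}$. So $\tau$ is analytic. The contour can be moved to $\operatorname{Re}z=-1$ without crossing a pole. The two contours give
$$
|\tau(u)|\le\tau^*(|u|),\qquad \tau^*(u)=C_\delta\min(u^{-1/2},u^{-2}).
$$
Since $\int_0^\infty e^{-ux}u^{z-1}du=\Gamma(z)x^{-z}$, Fubini's theorem and Mellin inversion show that $k$ is the Laplace transform of $\tau$. Therefore
$$
\Psi_\delta(x)=x\int_0^\infty e^{-ux}T(u)\,du,\qquad T(u)=\int t\,\tau(tu)\,\omega(dt). \tag{13}
$$
The function $T$ is analytic on $\operatorname{Re}u>0$. It satisfies $|T(u)|\le T^*(|u|)$, where $T^*(u)=\int t\tau^*(tu)\,\omega(dt)$ is nonincreasing and integrable on $(0,\infty)$.

**Step 3: continuation in the sample size.** Let $X_1=0$ with probability $e^{-R}$ and $X_1=b$ otherwise. Put $\psi(v)=-\log\mathbb Ee^{-vX_1}$, so that $\psi\ge0$ and $0\le\psi'\le b$. Define
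$$
G(z)=\Psi_\delta(m)-z\int_0^\infty T(zv)\,\psi'(v)\,e^{-z\psi(v)}\,dv .
$$
The bound on $T$ shows that $G$ is bounded and analytic on $\operatorname{Re}z>0$. Since $\mathbb E[W_Ne^{-uW_N}]=\psi'(u/N)e^{-N\psi(u/N)}$, formula (13) gives
$$
G(N)=\Psi_\delta(m)-\mathbb E\Psi_\delta(W_N).
$$
This tends to zero by the law of large numbers. By Step 1 and Hausdorff's theorem, $G(N)=\int_{[0,1]}t^{N-1}\mu(dt)$ for a finite positive measure $\mu$.

The functions $G(z)$ and $\int_{(0,1]}t^{z-1}\mu(dt)$ are bounded and analytic on $\operatorname{Re}z>1$, and they agree at all integers $N\ge2$. By Carlson's theorem they coincide. The Laplace transform of a positive measure is singular at its abscissa of convergence, if that abscissa is finite (Widder, 1941, Chapter II, Theorem 5b). As $G$ is analytic on $\operatorname{Re}z>0$, the integral converges there. Thus $G$ is completely monotone on $(0,\infty)$.

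**Step 4: the limit.** Fix $c>0$, put $z=cb/R$, and let $R\to\infty$. We have
$$
\mathbb Ee^{-(u/z)X_1}=e^{-R}+(1-e^{-R})e^{-Ru/c}.
$$
Hence, for $u\ne c$,
$$
z\psi(u/z)\to b\min(u,c),\qquad\psi'(u/z)\to b\,\mathbf 1\{u<c\}.
$$
Also $m\to b$. Substituting $u=zv$ and using dominated convergence, we obtain
$$
G(cb/R)\longrightarrow b\int_c^\infty e^{-bu}T(u)\,du .
$$
By Step 3, the limit is completely monotone in $c$. Differentiating shows that $e^{-bc}T(c)$ is completely monotone. Letting $b\to0$ shows that $T$ is completely monotone, so $T(u)=\int e^{-su}\sigma(ds)$ with $\sigma\ge0$. Now (13) becomes $\Psi_\delta(x)=\int x/(x+s)\,\sigma(ds)$, which is operator monotone. ∎

## Appendix D. The Proof of Proposition 4

Let $W=MS/N$, where $S$ is binomial with parameters $N$ and $1/M$. The definitions give $\alpha_N=\mathbb E\min(1,W)$ and $\mathcal E_N(f)=2\alpha_N$.

Let $P$ be the transition kernel, and define $\varphi(0,1)=0$ and $\varphi(1,w)=\max(1,w)$. Then
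$$
(\varphi-P\varphi)(1,w)=\min(1,1/w)\max(1,w)=1,
$$
$$
(\varphi-P\varphi)(0,1)=-\mathbb E[\min(1,W)\max(1,W)]=-1 .
$$
So $\varphi$ solves the Poisson equation for $f$, and $v_N=2\langle f,\varphi\rangle_{\pi_N}-1=\mathbb E\max(W,W^2)-1$. Therefore
$$
1-\alpha_N=\mathbb E(1-W)_+,\qquad v_N=\frac{M-1}N+\mathbb E\big[W(1-W)_+\big].
$$
Evaluating these expressions at $M=2$ gives (a).

For (b), put $\lambda=N/M\in[2,3]$. Only $S\in\{0,1,2\}$ contributes to the two expectations, and
$$
\mathbb P(S=j)=\frac1{j!}\Big(1-\frac1M\Big)^{M\lambda-j}\prod_{i=0}^{j-1}\Big(\lambda-\frac iM\Big).
$$
The right side is an entire function of $\lambda$. As $M\to\infty$ it converges to $\lambda^je^{-\lambda}/j!$, locally uniformly with all derivatives. Thus $1-\alpha_N$ and $v_N$ are values of functions of $\lambda$ that converge in $C^2[2,3]$ to
$$
\tfrac12\lambda^2e^{-\lambda}\qquad\text{and}\qquad\frac{1-e^{-\lambda}}\lambda+(\lambda-1)e^{-\lambda},
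$$
respectively. On $[2,2.2]$, the second derivative of the first limit is $\frac12(\lambda^2-4\lambda+2)e^{-\lambda}<0$. That of the second limit is
$$
\int_0^1s^2e^{-\lambda s}ds-(3-\lambda)e^{-\lambda}\le\frac{1-5e^{-2}}4-0.8\,e^{-2.2}<-0.007 .
$$
Hence $1-\alpha_N$ and $v_N$ are strictly concave on this range for all large $M$. ∎

## Appendix E. The Proof of Theorems 5 and 6

Let $\Phi$ be a complete Bernstein acceptance function. Since $\Phi(t)\le\min(1,t)$, we have $\gamma=\beta=0$ in (1), together with $\int\sigma(ds)\le1$ and $\int s^{-1}\sigma(ds)\le1$. For $w,w'\ge0$,
$$
w\,\Phi(rw'/w)=\int H(w,rw'/s)\,\sigma(ds). \tag{14}
$$

**Proof of Theorem 5.** The concavity of $\alpha_N$ follows from (11) and (14). The Dirichlet form $\mathcal E_N(f)$ is a positive mixture of acceptance rates, so (a) holds.

For (b), fix $N\ge2$ and a bounded $\varphi$ with $\langle f,\varphi\rangle_{\pi_N}=1$. Draw $\theta\sim\pi$, let $x$ be a vector of $n=N+1$ weights at $\theta$, and draw $(I,J)$ independently. We use the notation of Appendix A with
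$$
g_i=\varphi(\theta,a_i).
$$
Given $\theta$, exchangeability shows that $a$, $a_I$ and $a_{IJ}$ have the laws of $W_{N+1}$, $W_N$ and $W_{N-1}$. Define the bounded test functions
$$
\varphi^+(\theta,w)=\mathbb E[\bar g\mid\theta,\ a=w],\qquad
\varphi^-(\theta,w)=\mathbb E[g^\circ\mid\theta,\ a_{IJ}=w].
$$
By (9),
$$
\langle f,\varphi^+\rangle_{\pi_{N+1}}=\langle f,\varphi^-\rangle_{\pi_{N-1}}=1. \tag{15}
$$

Next fix $(\theta,\theta')$ with $r>0$. On the set of such pairs, both marginals of $\pi(d\theta)q(\theta,d\theta')$ are absolutely continuous with respect to $\pi$. The null sets in the definition of $\varphi^\pm$ can therefore be ignored.

Let $y$ be an independent vector of $n$ weights at $\theta'$, and put $h_k=\varphi(\theta',b_k)$. For $c>0$, apply Lemma 11 to the weight vectors $x$ and $cy$, with these $g$ and $h$. The quantities $\bar h$ and $h^\circ$ do not depend on $c$. Taking expectations gives
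$$
\mathbb E\big[H(a,cb)(\bar g-\bar h)^2\big]+\mathbb E\big[H(a_{IJ},cb_{KL})(g^\circ-h^\circ)^2\big]
\le2\,\mathbb E\big[H(a_I,cb_K)(g_I-h_K)^2\big]. \tag{16}
$$
The triples $(x,I,J)$ and $(y,K,L)$ are independent. Hence
$$
\mathbb E[\bar g-\bar h\mid a,b]=\varphi^+(\theta,a)-\varphi^+(\theta',b),
$$
$$
\mathbb E[g^\circ-h^\circ\mid a_{IJ},b_{KL}]=\varphi^-(\theta,a_{IJ})-\varphi^-(\theta',b_{KL}).
$$
By Jensen's inequality, (16) remains true when the two differences on its left side are replaced by these conditional means. Set $c=r/s$ and integrate against $\frac12\sigma(ds)\pi(d\theta)q(\theta,d\theta')$. By (14),
$$
\mathcal E_{N+1}(\varphi^+)+\mathcal E_{N-1}(\varphi^-)\le2\,\mathcal E_N(\varphi).
$$
In view of (15), the left side is at least $\kappa_{N+1}+\kappa_{N-1}$. Taking the infimum over $\varphi$ shows that $\kappa_N$ is concave. Since $t\mapsto2/t$ is convex and decreasing on $[0,\infty)$, with value $\infty$ at zero, (5) shows that $v_N$ is convex. ∎

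**Proof of Theorem 6.** Let $\Phi$ be complete Bernstein and let the weights be independent. We have
$$
\mathbb E\,H(W_N,cW_N')=1-\mathbb E\frac{W_N^2}{W_N+cW_N'} .
$$
By Lemma 8 with $A=X_1$ and $C=X_1+cX_1'$, this is a Bernstein sequence. Positive mixtures preserve the property, so (14) gives it for $\alpha_N$ and then for $\mathcal E_N(f)$.

Conversely, let the weights at $\theta$ equal one. Then $\alpha_N=\mathbb E\Phi(rW_N')$, and $rX_1'$ can have any law on two positive points. The inequality $\alpha_2\ge\alpha_1$ makes $\Phi$ concave. A nonnegative concave function on a half-line is nondecreasing. By Theorem 2, $\Phi$ is operator monotone, and being nonnegative it is a complete Bernstein function. This proves (a).

For (b), the function $u\mapsto tu/(1+tu)$ is concave and increasing, and it vanishes at zero. The image of $\sigma$ under $s\mapsto1/s$ has mass at most one and first moment at most one. Placing the missing mass at zero and applying Jensen's inequality gives $\Phi(t)\le t/(1+t)$. Barker's rule thus has the largest Dirichlet form in the class, and by (5) the smallest asymptotic variance. ∎

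## References

C. Andrieu and G. O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics*, 37, 2009.

C. Andrieu and M. Vihola. Establishing some order amongst exact approximations of MCMCs. *Annals of Applied Probability*, 26, 2016. arXiv:1404.6909.

O. Aramă and D. Ripianu. Une propriété des polynômes de Bernstein. *Mathematica (Cluj)*, 3, 1961.

A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Australian Journal of Physics*, 18, 1965.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

R. Bhatia and C. Davis. A better bound on the variance. *American Mathematical Monthly*, 107, 2000.

L. Bornn, N. S. Pillai, A. Smith, and D. Woodard. The use of a single pseudo-sample in approximate Bayesian computation. *Statistics and Computing*, 27, 2017.

Y. Burda, R. Grosse, and R. Salakhutdinov. Importance weighted autoencoders. In *ICLR*, 2016.

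N. Cressie, A. S. Davis, J. L. Folks, and G. E. Policello. The moment-generating function and negative integer moments. *The American Statistician*, 35, 1981.

J. Domke and D. Sheldon. Importance weighting and variational inference. In *NeurIPS*, 2018.

A. Doucet, M. K. Pitt, G. Deligiannidis, and R. Kohn. Efficient implementation of Markov chain Monte Carlo when using an unbiased likelihood estimator. *Biometrika*, 102, 2015.

L. Gårding. An inequality for hyperbolic polynomials. *Journal of Mathematics and Mechanics*, 8, 1959.

P. Laitinen and M. Vihola. Iterated sampling importance resampling with adaptive number of proposals. Preprint, 2025.

K. Łatuszyński and G. O. Roberts. CLTs and asymptotic variance of time-sampled Markov chains. *Methodology and Computing in Applied Probability*, 15, 2013.

P.-A. Mattei and J. Frellsen. Uphill roads to variational tightness: Monotonicity and Monte Carlo objectives. Preprint, 2022.

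S. Nowozin. Debiasing evidence approximations: On importance-weighted autoencoders and jackknife variational inference. In *ICLR*, 2018.

B. Poole, S. Ozair, A. van den Oord, A. Alemi, and G. Tucker. On variational bounds of mutual information. In *ICML*, 2019.

P. A. Samuelson. How deviant can you be? *Journal of the American Statistical Association*, 63, 1968.

R. L. Schilling, R. Song, and Z. Vondraček. *Bernstein Functions: Theory and Applications*. De Gruyter, second edition, 2012.

C. Sherlock, A. H. Thiery, and A. Lee. Pseudo-marginal Metropolis–Hastings sampling using averages of unbiased estimators. *Biometrika*, 104, 2017.

L. Tierney. A note on Metropolis–Hastings kernels for general state spaces. *Annals of Applied Probability*, 8, 1998.

A. van den Oord, Y. Li, and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

D. V. Widder. *The Laplace Transform*. Princeton University Press, 1941.
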